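# Uniqueness in inverse multiobjective optimal control

Claude

*Autonomous unpublished manuscript*

### Recovering an isotropic elliptic state equation and the desired state from efficient controls

We study the inverse problem associated with a box-constrained optimal control problem whose three objectives are a tracking term, the squared $L^2$-norm, and the $L^1$-norm of the control. The state solves an elliptic Dirichlet problem with a smooth scalar diffusion coefficient and a smooth nonnegative potential on a smooth domain. Control and tracking act on the whole domain, the desired state is nonzero, and the control bounds enclose a neighborhood of zero. We prove that the weakly efficient controls determine both coefficients and the desired state up to one unavoidable scalar factor, and the bounds wherever they are binding. Neither states nor scalarization weights are observed, and no genericity is assumed. The result fails if the $L^1$-objective is dropped or if the diffusion is anisotropic. For a residual set of desired states, however, two small nonsparse controls already suffice, even in the anisotropic case, while one control never does.

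**Keywords:** Bilevel programming, Identifiability, Inverse optimal control, Multiobjective optimization, Sparse control

**MSC:** 35R30, 49K20, 49N45, 90C29

## 1 Introduction

In inverse multiobjective optimization, one observes compromises chosen by a decision maker and asks for the problem behind them. If the objectives are given, only their weights have to be found, see e.g. [Chan and Lee, 2018]. If the weights belong to the data, objectives from a finite-dimensional space can be fitted by linear algebra, see [Gebken and Peitz, 2021]. Finite-dimensional problems where both are unknown are treated in [Dong and Zeng, 2018]. That paper defines identifiability, relates it to consistency, and shows by examples that different problems may share their efficient set. On the other hand, an efficient set is expected to carry far more information than a single minimizer, see [Bernreuther et al., 2023, Section 5.1]. Inverse optimal control with one objective dates back to [Kalman, 1964], and finite-dimensional regulators with unknown dynamics are studied in [Yu and Ni, 2026].

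Our starting point is [Dempe and Mehlitz, 2018, Section 4.2]. There, a controller balances the distance to a desired state, the control effort, and sparsity. The desired state and the feasible set depend on finitely many unknown parameters, which are fitted to an observed weakly efficient control by means of a semivectorial bilevel program. Dempe and Mehlitz show that this program has a solution. They do not address whether a perfect fit has to reproduce the true data. Two features of the model make this doubtful. The scalarization weights are hidden, so a wrong model may explain every observation with wrong weights. Moreover, the fit only requires the observations to be *contained* in the model's weakly efficient set, which favors models for which this set is large.

We answer this question for the state equation
$$-\operatorname{div}(\kappa\nabla y)+qy=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .$$
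The coefficients $\kappa$ and $q$ are unknown as well, and none of the unknown functions is restricted to a finite-dimensional space. We assume that $\Omega$, $\kappa$, and $q\ge0$ are smooth, that $\kappa>0$ is scalar, that the desired state $y_{\mathrm d}$ is nonzero and sufficiently integrable, and that the bounds enclose a neighborhood of zero. Our main result, Theorem 4.4, reads as follows.

> *If all sufficiently small weakly efficient controls of one such problem are weakly efficient for a second one, then $(\kappa',q',y_{\mathrm d}')=(t\kappa,tq,y_{\mathrm d}/t)$ holds for some $t>0$.*

The factor $t$ merely rescales the tracking objective and cannot be identified. We obtain a complete description of the pairs of problems which have the same weakly efficient set, and we deduce that the bilevel fit converges to the true coefficients and desired state on compact, normalized parameter sets. For a residual set of desired states, two suitable controls are enough. We are not aware of earlier uniqueness theorems for a partial differential equation based on efficient controls with unknown weights.

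The closest results on coefficient identification assume that *solutions* of the state equation are measured inside $\Omega$, see [Alessandrini, 1986, Bal and Ren, 2011, Bal and Uhlmann, 2013]. Here, only right-hand sides are seen. Our proof first extracts the weights from inner products of controls. It uses the fact, familiar from model reduction, that Gram matrices of resolvents are Loewner matrices, cf. [Mayo and Antoulas, 2007]. If $y_{\mathrm d}$ has infinitely many spectral components, we get infinitely many eigenpairs, and a Carleman estimate shows that these determine the operator. Otherwise, the missing information is supplied by the sparse controls. In that case, we also use a transport equation of the type employed in [Bal and Ren, 2011].

After fixing the notation, we describe the weakly efficient set in Section 2. Section 3 deals with the hidden weights in an abstract setting. The uniqueness results are proved in Section 4, and Section 5 lists what remains open.

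**Notation** Throughout, $\Omega\subset\mathbb R^d$ is a bounded, connected, open set with $C^\infty$-boundary. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of the real space $L^2(\Omega)$, or of an abstract Hilbert space in Section 3. The norms of $L^1(\Omega)$ and $L^\infty(\Omega)$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The space $C_0(\Omega)$ consists of the continuous functions on $\overline\Omega$ which vanish on $\partial\Omega$, and it is regarded as a subspace of $L^2(\Omega)$. Primes never denote derivatives. They mark the objects which belong to a second problem.

## 2 The problem and its weakly efficient set

A *parameter* is a tuple $p=(\kappa,q,y_{\mathrm d},u_a,u_b)$ with the following properties.

**Assumption 2.1.** *The functions $\kappa,q\in C^\infty(\overline\Omega)$ satisfy $\kappa>0$ and $q\ge0$ on $\overline\Omega$. We have $y_{\mathrm d}\in L^r(\Omega)\setminus\{0\}$ for a fixed $r\in[2,\infty)$ with $r>d/2$. The bounds $u_a,u_b\in L^\infty(\Omega)$ satisfy $u_a\le-\delta$ and $u_b\ge\delta$ for some $\delta>0$ which may depend on $p$.*

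For $d\le3$, one can take $r=2$. Let $\mathtt Ly:=-\operatorname{div}(\kappa\nabla y)+qy$, and let $\mathtt S$ be the inverse of $\mathtt L$ under homogeneous Dirichlet conditions. On $L^2(\Omega)$, the operator $\mathtt S$ is compact, self-adjoint, and positive definite. It maps $L^r(\Omega)$ continuously into $W^{2,r}(\Omega)\cap H^1_0(\Omega)\subset C_0(\Omega)$, and its eigenfunctions belong to $C^\infty(\overline\Omega)\cap C_0(\Omega)$, see [Gilbarg and Trudinger, 2001, Chapters 8 and 9]. We set
$$\mathtt G:=\mathtt S^2,\qquad c:=\mathtt Sy_{\mathrm d}.$$
By $\Psi_{\mathrm{we}}(p)$, we denote the set of weakly efficient points of
$$\left.\begin{array}{r}\tfrac12\|\mathtt Su-y_{\mathrm d}\|^2\\ \tfrac12\|u\|^2\\ \|u\|_1\end{array}\right\}\to\text{“}\min_u\text{”}\qquad u\in U_{\mathrm{ad}}:=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}.\tag{MOC(p)}$$
These are the feasible controls for which no other feasible control is strictly better in all three objectives. Since $\mathtt S$ is injective, the functional
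$$\tfrac12\|\mathtt Su-y_{\mathrm d}\|^2+\tfrac\alpha2\|u\|^2+\beta\|u\|_1$$
has a unique minimizer $u_{\alpha,\beta}$ on $U_{\mathrm{ad}}$ for all $\alpha,\beta\ge0$. The following facts are standard, cf. [Stadler, 2009].

**Lemma 2.2.** *We have $\Psi_{\mathrm{we}}(p)=\{0\}\cup\{u_{\alpha,\beta}\mid\alpha,\beta\ge0\}$. Furthermore:*

*(i) A control $u\in U_{\mathrm{ad}}$ equals $u_{\alpha,\beta}$ if and only if*
$$(\mathtt G+\alpha)u+\beta\xi+m=c\tag{1}$$
*holds with functions $\xi,m\in L^2(\Omega)$ such that, almost everywhere, $|\xi|\le1$, $\xi=\operatorname{sign}u$ on $\{u\ne0\}$, $u=u_b$ on $\{m>0\}$, and $u=u_a$ on $\{m<0\}$.*

*(ii) There is a constant $C_p$ with $\|u_{\alpha,\beta}\|_\infty\le C_p/\alpha$ for all $\alpha>0$ and $\beta\ge0$.*

*(iii) If $\beta>0$, then $u_{\alpha,\beta}$ vanishes almost everywhere near $\partial\Omega$.*

*Proof.* By convexity, the weakly efficient points are the minimizers of the nontrivial nonnegative combinations of the objectives, see [Jahn, 2004, Chapter 5]. If the tracking term has weight zero, the only minimizer is $0$. Otherwise, we divide by this weight. Assertion (i) is the convex optimality condition.

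On $\{u\ne0\}$, the terms $\alpha u$, $\beta\xi$, and $m$ are zero or have the sign of $u$. Hence,
$$\alpha|u|+\beta\le|c-\mathtt Gu|\quad\text{a.e. on }\{u\neq0\}.$$
The function $c-\mathtt Gu$ belongs to $C_0(\Omega)$ and is bounded uniformly in $u\in U_{\mathrm{ad}}$. This gives (ii) and (iii). ∎

The multiplier in (1) is unique, since $\xi=\pm1$ wherever a bound is attained. We call it $m_{\alpha,\beta}$.

For $t>0$, the substitution
$$(\kappa,q,y_{\mathrm d})\mapsto(t\kappa,tq,y_{\mathrm d}/t)\tag{2}$$
divides the tracking term, $\mathtt G$, and $c$ by $t^2$. Thus, it does not change $\Psi_{\mathrm{we}}(p)$. Two examples show that further ambiguities appear when less information is available.

**Example 2.3.** *One observation says nothing about the state equation. Indeed, let $u\in\Psi_{\mathrm{we}}(p)\setminus\{0\}$, choose any admissible $\kappa'$ and $q'$, keep the bounds, and set $y_{\mathrm d}':=\mathtt S'u$. Then $u$ minimizes the new tracking term, so $u\in\Psi_{\mathrm{we}}(p')$.*

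**Example 2.4.** *Drop the objective $\|u\|_1$. Let $y_{\mathrm d}=\varphi$ be an eigenfunction of $\mathtt L$ with eigenvalue $\mu$, and let $\delta\ge\mu\|\varphi\|_\infty$. Then $u_{\alpha,0}=\mu\varphi/(1+\alpha\mu^2)$, so the weakly efficient set is the segment from $0$ to $\mu\varphi$. The data $\kappa'=\kappa$, $q'=q+1$, and $y'_{\mathrm d}=\mu\varphi/(\mu+1)$ produce the same segment, although they do not arise from (2).*

## 3 On the reconstruction of the scalarization weights

In this section, $\mathtt G$ and $\mathtt G'$ are arbitrary compact, self-adjoint, positive definite operators on a real Hilbert space $\mathcal H$. Each $v\in\mathcal H$ is the sum of its nonzero components $v_n$ in the eigenspaces of $\mathtt G$, which belong to distinct eigenvalues $\gamma_n$. Let $\mathcal K(v)$ be the closed linear span of these components.

**Lemma 3.1.** *If $J\subset(0,\infty)$ has an accumulation point in $(0,\infty]$, then the closed linear span of $\{(\mathtt G+\alpha)^{-1}v\mid\alpha\in J\}$ equals $\mathcal K(v)$.*

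*Proof.* All these vectors lie in $\mathcal K(v)$. Let $w$ be orthogonal to them. The function $s\mapsto\langle(\mathtt I+s\mathtt G)^{-1}v,w\rangle$ is real analytic on an open interval containing $[0,\infty)$, and it vanishes at $1/\alpha$ for $\alpha\in J$. Hence, it vanishes identically. Its Taylor coefficients at zero give $\sum_n\gamma_n^j\langle v_n,w\rangle=0$ for all $j\ge0$. By Weierstraß' approximation theorem, the finite signed measure with masses $\langle v_n,w\rangle$ at the points $\gamma_n$ is zero. Thus, $w$ is orthogonal to $\mathcal K(v)$. ∎

Next, we show that a second model can relabel the weights only in an affine way.

**Theorem 3.2.** *Let $c,c'\in\mathcal H$ with $c\ne0$, set $u_\alpha:=(\mathtt G+\alpha)^{-1}c$, and let $J\subset(0,\infty)$ be unbounded. Suppose that for each $\alpha\in J$, there is some $\alpha'\ge0$ with $(\mathtt G'+\alpha')u_\alpha=c'$. Then there are $\lambda>0$ and $\nu\in\mathbb R$ such that*
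$$\alpha'=\lambda\alpha+\nu\ \text{ for }\alpha\in J,\qquad c'=\lambda c,\qquad \mathtt G'=\lambda\mathtt G-\nu\ \text{ on }\mathcal K(c).$$
*If $\mathcal K(c)$ is infinite-dimensional, then $\nu=0$.*

*Proof.* Take distinct $\alpha_1,\alpha_2,\alpha_3\in J$ and write $u_i:=u_{\alpha_i}$. The symmetry of $\mathtt G$ yields
$$(\alpha_i-\alpha_j)\langle u_i,u_j\rangle=\langle c,u_j\rangle-\langle c,u_i\rangle .$$
Summing over $(i,j)=(1,2),(2,3),(3,1)$ and rearranging, we find
$$(\alpha_3-\alpha_2)\langle u_3,u_2-u_1\rangle=(\alpha_1-\alpha_2)\langle u_1,u_2-u_3\rangle.\tag{3}$$
Since $\mathtt G'$ is symmetric, (3) also holds with $\alpha_i'$ in place of $\alpha_i$. Moreover,
$$\langle u_3,u_2-u_1\rangle=(\alpha_1-\alpha_2)\big\langle(\mathtt G+\alpha_1)^{-1}(\mathtt G+\alpha_2)^{-1}(\mathtt G+\alpha_3)^{-1}c,c\big\rangle\ne0 .$$
Keep $\alpha_1,\alpha_2$ fixed and set $\lambda:=(\alpha_1'-\alpha_2')/(\alpha_1-\alpha_2)$. The two versions of (3) give $\alpha_3'-\alpha_2'=\lambda(\alpha_3-\alpha_2)$. Thus, $\alpha'=\lambda\alpha+\nu$ holds on $J$ for some $\nu$.

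If $\lambda=0$, the injectivity of $\mathtt G'+\alpha_1'$ gives $u_1=u_2$, which is false. Since $\alpha'\ge0$ on the unbounded set $J$, we get $\lambda>0$. As $\alpha\to\infty$, we have $u_\alpha\to0$ and $\alpha u_\alpha\to c$, so $c'=\lambda c$. It follows that
$$(\mathtt G'+\nu)u_\alpha=\lambda(c-\alpha u_\alpha)=\lambda\mathtt Gu_\alpha\qquad(\alpha\in J),$$
and Lemma 3.1 extends this identity to $\mathcal K(c)$. If $\nu\ne0$, the identity map of $\mathcal K(c)$ is a restriction of the compact operator $(\lambda\mathtt G-\mathtt G')/\nu$. In this case, $\mathcal K(c)$ has finite dimension. ∎

Theorem 3.2 is not tied to distributed control. Whenever $\mathcal K(c)=\mathcal H$ is infinite-dimensional, it identifies the whole operator up to a factor.

**Example 3.3.** *Let $d\ge2$ and let $q\in C^\infty(\overline\Omega)$ be positive. Denote by $\mathtt N_q$ the Neumann-to-Dirichlet map of $-\Delta+q$ on $\mathcal H=L^2(\partial\Omega)$, and consider the unconstrained boundary control problem with objectives $\frac12\|\mathtt N_qu-y_{\mathrm d}\|^2$ and $\frac12\|u\|^2$. Assume that the eigenvalues of $\mathtt N_q$ are simple and that $y_{\mathrm d}$ is orthogonal to none of its eigenfunctions.*

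*Suppose that a null sequence of nonzero weakly efficient controls is also weakly efficient for data $(q',y_{\mathrm d}')$ with smooth $q'>0$. Theorem 3.2, applied to $\mathtt G=\mathtt N_q^2$, gives $\mathtt N_{q'}=\sqrt\lambda\,\mathtt N_q$. Both maps are pseudodifferential operators with principal symbol $|\zeta|^{-1}$, so $\lambda=1$. A smooth potential is determined by its Cauchy data, see [Sylvester and Uhlmann, 1987] for $d\ge3$ and [Bukhgeim, 2008] for $d=2$. Hence, $q'=q$ in $\Omega$, and $y_{\mathrm d}'=y_{\mathrm d}$ follows.*

For (MOC(p)), we are going to avoid all such spectral assumptions.

## 4 Uniqueness of the problem data

We return to the setting of Section 2 and fix two parameters $p$ and $p'$.

### 4.1 Auxiliary results on elliptic operators

**Lemma 4.1.** *A nonzero finite sum $f$ of eigenfunctions of $\mathtt L$ is nonzero almost everywhere.*

*Proof.* The gradient of a smooth function vanishes almost everywhere on the function's zero set. If $\{f=0\}$ has positive measure, repeating this argument yields a point of $\Omega$ where $f$ vanishes to infinite order. Each spectral component of $f$ is obtained by applying a polynomial in $\mathtt L$ to $f$, so it vanishes to infinite order there as well. By the strong unique continuation theorem of [Aronszajn, 1957], all components are zero. ∎

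**Lemma 4.2.** *Suppose that for infinitely many eigenvalues $\mu$ of $\mathtt L$, there is an eigenfunction $\varphi$ with $\mathtt L\varphi=\mu\varphi=\mathtt L'\varphi$. Then $\kappa'=\kappa$ and $q'=q$.*

*Proof.* We use the global Carleman estimate with interior observation, see [Fursikov and Imanuvilov, 1996] and [Le Rousseau et al., 2022, Chapter 3]. For each ball $B$ with $\overline B\subset\Omega$, there are a bounded function $\psi$ and constants $C,\tau_0>0$ such that
$$\tau^3\int_\Omega e^{2\tau\psi}y^2\le C\int_\Omega e^{2\tau\psi}|\operatorname{div}(\kappa\nabla y)|^2+C\tau^3\int_Be^{2\tau\psi}y^2$$
for all $\tau\ge\tau_0$ and $y\in H^2(\Omega)\cap H_0^1(\Omega)$. Let $\mu\ge1$, insert $y=\varphi$, and take for $\tau$ a large fixed multiple of $\mu^{2/3}$. Since $\operatorname{div}(\kappa\nabla\varphi)=(q-\mu)\varphi$, the first term on the right can be absorbed. We obtain
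$$\int_\Omega\varphi^2\le C_B\,e^{C_B\mu^{2/3}}\int_B\varphi^2\tag{4}$$
with a constant $C_B$ which does not depend on $\mu$ or $\varphi$.

Set $\theta:=\kappa'/\kappa$. Then $\mathtt L'=\theta\mathtt L-\kappa\nabla\theta\cdot\nabla+(q'-\theta q)$, so every common eigenpair satisfies
$$\mu(1-\theta)\varphi=-\kappa\nabla\theta\cdot\nabla\varphi+(q'-\theta q)\varphi.\tag{5}$$
Assume $\theta\not\equiv1$. Choose a ball $B_{2R}$ whose closure lies in $\Omega$ and contains no zero of $1-\theta$, and write $B_s$ for the concentric balls. For $R\le s<s+h\le2R$ and $h\le1$, take a Lipschitz function $0\le\eta\le1$ which equals $1$ on $B_s$, vanishes outside $B_{s+h}$, and satisfies $|\nabla\eta|\le1/h$. Testing (5) with $\eta\varphi$ gives
$$\mu\int_\Omega(1-\theta)\eta\varphi^2=\frac12\int_\Omega\operatorname{div}(\eta\kappa\nabla\theta)\varphi^2+\int_\Omega(q'-\theta q)\eta\varphi^2 .$$
Hence, there is $C_1>0$, independent of $\mu$, $\varphi$, $s$, and $h$, with
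$$\int_{B_s}\varphi^2\le\frac{C_1}{\mu h}\int_{B_{s+h}}\varphi^2 .$$
For large $\mu$, we set $h:=eC_1/\mu$ and apply this inequality $\lfloor R/h\rfloor$ times. The result is
$$\int_{B_R}\varphi^2\le e^{1-R\mu/(eC_1)}\int_\Omega\varphi^2 .$$
As $\mu$ can be taken arbitrarily large, this contradicts (4) for $B=B_R$. Thus, $\theta\equiv1$. Now (5) and Lemma 4.1 give $q'=q$. ∎

If only finitely many eigenfunctions are available, a discontinuous function can make up for the missing ones.

**Lemma 4.3.** *Let $f,g$ be linearly independent finite sums of eigenfunctions of $\mathtt L$, and set $\sigma:=\operatorname{sign}f$. If $\mathtt L'f=\mathtt Lf$, $\mathtt L'g=\mathtt Lg$, and $\mathtt G'\sigma=\mathtt G\sigma$, then $\kappa'=\kappa$ and $q'=q$.*

*Proof.* Set $\rho:=\kappa'-\kappa$. We first show
$$\rho\,\nabla f=0\quad\text{on }\{x\in\Omega\mid f(x)=0\}.\tag{6}$$
The function $w:=\mathtt G\sigma=\mathtt G'\sigma$ satisfies $\mathtt L^2w=\sigma=\mathtt L'^2w$ in the sense of distributions. The operator $\mathtt L'^2-\mathtt L^2$ has the fourth-order symbol $(\kappa'^2-\kappa^2)|\zeta|^4$, so it is elliptic on $\{\rho\ne0\}$. Therefore, $w$ and $\sigma=\mathtt L^2w$ are smooth on this set. However, $\sigma$ jumps at every zero of $f$ with $\nabla f\ne0$. This proves (6).

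Both $f$ and $g$ solve $\operatorname{div}(\rho\nabla y)=(q'-q)y$. Thus, $W:=f\nabla g-g\nabla f$ satisfies $\operatorname{div}(\rho W)=0$. Since $\nabla|\rho|=0$ almost everywhere on $\{\rho=0\}$, the Lipschitz field $|\rho|W$ is divergence-free as well.

Let $O:=\{x\in\Omega\mid f(x)\ne0\}$, and let $\ell$ be the distance to $\partial O$. The field $|\rho|W$ vanishes on $\partial O$, by (6) and because $f=g=0$ on $\partial\Omega$. Consequently,
$$Y:=\arctan(g/f)\,|\rho|W$$
is locally Lipschitz on $O$, satisfies $|Y|\le C\ell$ there, and has the divergence
$$\operatorname{div}Y=\frac{|\rho|\,|W|^2}{f^2+g^2}\ge0 .$$
With $\eta_s:=\min\{1,\max\{0,\ell/s-1\}\}$, integration by parts yields
$$\int_O\eta_s\operatorname{div}Y=-\int_O\nabla\eta_s\cdot Y\le2C\,\big|\{x\in O\mid\ell(x)\le2s\}\big|\to0\qquad(s\downarrow0).$$
By monotone convergence, $\rho W=0$ on $O$.

The set $O$ is dense by Lemma 4.1. If $\rho\not\equiv0$, then $W=f^2\nabla(g/f)$ vanishes on a ball in $O$. A nontrivial linear combination of $f$ and $g$ then vanishes on this ball, contrary to Lemma 4.1. Hence, $\rho\equiv0$. Finally, $(q'-q)f=0$ gives $q'=q$. ∎

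### 4.2 The uniqueness theorem

**Theorem 4.4.** *Let $p$ and $p'$ satisfy Assumption 2.1.*

1. *Suppose that, for some $\varepsilon>0$,*
$$\{u\in\Psi_{\mathrm{we}}(p)\mid\|u\|_\infty<\varepsilon\}\subset\Psi_{\mathrm{we}}(p').$$
*Then there is $t>0$ such that*
$$\kappa'=t\kappa,\qquad q'=tq,\qquad y_{\mathrm d}'=y_{\mathrm d}/t.\tag{7}$$

2. *The equality $\Psi_{\mathrm{we}}(p)=\Psi_{\mathrm{we}}(p')$ holds if and only if (7) holds for some $t>0$ and, for all $\alpha,\beta\ge0$,*
$$u_{\alpha,\beta}\in U_{\mathrm{ad}}',\qquad u_b'=u_b\ \text{ a.e. on }\{m_{\alpha,\beta}>0\},\qquad u_a'=u_a\ \text{ a.e. on }\{m_{\alpha,\beta}<0\}.\tag{8}$$

*Proof.* 1. Choose $\alpha_0$ larger than the norm of $\mathtt G$ on $L^\infty(\Omega)$ and such that $C_p/\alpha_0<\min\{\varepsilon,\delta,\delta'\}$. By Lemma 2.2(ii), every $u_{\alpha,\beta}$ with $\alpha\ge\alpha_0$ belongs to $\Psi_{\mathrm{we}}(p')$ and lies strictly between the bounds of both problems. Thus, the multipliers of the bounds vanish in both optimality systems. In particular,
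$$u_{\alpha,0}=u_\alpha:=(\mathtt G+\alpha)^{-1}c\ne0\qquad(\alpha\ge\alpha_0).$$
Let $\mathcal K:=\mathcal K(c)$, which is the closed span of the spectral components of $y_{\mathrm d}$.

*Step 1: the nonsparse controls.* Fix a ball $B\subset\Omega$. The set of those $\alpha$ for which $u_\alpha$ vanishes on $B$ is countable. Otherwise, all of $\mathcal K$ would vanish on $B$ by Lemma 3.1, contrary to Lemma 4.1. Considering all rational balls, we find an unbounded set $J\subset[\alpha_0,\infty)$ such that, for $\alpha\in J$, the control $u_\alpha$ vanishes on no ball.

For $\alpha\in J$, we have $u_\alpha=u'_{\alpha',\beta'}$ with some $\alpha',\beta'\ge0$, and Lemma 2.2(iii) forces $\beta'=0$. Hence, $(\mathtt G'+\alpha')u_\alpha=c'$, and Theorem 3.2 applies. We rescale $p'$ by means of (2) with the factor $\sqrt\lambda$, which leaves $\Psi_{\mathrm{we}}(p')$ unchanged. Afterwards,
$$c'=c,\qquad\mathtt G'=\mathtt G-\nu\ \text{ on }\mathcal K\tag{9}$$
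holds for some $\nu\in\mathbb R$. It remains to prove $\mathtt L'=\mathtt L$, since $c'=c$ then gives $y'_{\mathrm d}=y_{\mathrm d}$.

Note that if $\mathtt L\varphi=\mu\varphi$ and $\mathtt G'\varphi=\mathtt G\varphi$ for an eigenfunction $\varphi$, then $\mathtt L'\varphi=\mu\varphi$, because $\mathtt S'$ is the positive square root of $\mathtt G'$. If $\dim\mathcal K=\infty$, we have $\nu=0$, and Lemma 4.2 completes the argument. From now on, let $\dim\mathcal K<\infty$.

*Step 2: the onset of sparsity.* Let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. By (9), it commutes with $\mathtt G$ and $\mathtt G'$. Set $\sigma_\alpha:=\operatorname{sign}u_\alpha$ and $\sigma:=\operatorname{sign}c$. By Lemma 4.1, these functions have modulus $1$ almost everywhere, so they do not belong to $C_0(\Omega)$. Since $\mathcal K\subset C_0(\Omega)$, we get
$$\Pi\sigma_\alpha,\ \Pi\sigma\in L^\infty(\Omega)\setminus C_0(\Omega).\tag{10}$$
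We claim that $v_\alpha:=(\mathtt G+\alpha)^{-1}\Pi\sigma_\alpha$ satisfies
$$\mathtt G'v_\alpha=\Big(1+\frac\nu\alpha\Big)\mathtt Gv_\alpha\qquad\text{for all }\alpha\ge\alpha_0.\tag{11}$$

Fix $\alpha\ge\alpha_0$, let $\beta_l\downarrow0$, and put $u^l:=u_{\alpha,\beta_l}$. By (1),
$$(\mathtt G+\alpha)u^l+\beta_l\xi_l=c\tag{12}$$
with $|\xi_l|\le1$. Thus, $u^l\to u_\alpha$ in $L^2(\Omega)$. Passing to a subsequence, we may assume that $u^l\ne0$ and that $u^l\to u_\alpha$ almost everywhere. As $u^l\in\Psi_{\mathrm{we}}(p')$, there are $\alpha_l',\beta_l'\ge0$ and $|\xi'_l|\le1$ with
$$(\mathtt G'+\alpha_l')u^l+\beta_l'\xi_l'=c.\tag{13}$$
Both $\xi_l$ and $\xi_l'$ equal $\operatorname{sign}u^l$ on $\{u^l\ne0\}$. Since $u_\alpha\ne0$ almost everywhere, both sequences converge to $\sigma_\alpha$ in $L^2(\Omega)$.

From (13) and (9), we infer
$$\alpha_l'u^l+\beta_l'\xi_l'\to c-\mathtt G'u_\alpha=(\alpha+\nu)u_\alpha .$$
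The limits $u_\alpha\in C_0(\Omega)\setminus\{0\}$ and $\sigma_\alpha\notin C_0(\Omega)$ of $u^l$ and $\xi'_l$ are linearly independent. Therefore, $\alpha_l'\to\alpha+\nu$.

Now we apply $\Pi$ to (12) and (13), use $\Pi c=0$, and eliminate $\Pi u^l$. This gives
$$(\mathtt G'+\alpha_l')(\mathtt G+\alpha)^{-1}\Pi\xi_l=\frac{\beta_l'}{\beta_l}\,\Pi\xi_l' .$$
The left-hand side converges, and $\Pi\xi_l'\to\Pi\sigma_\alpha\ne0$. Hence, $\beta_l'/\beta_l$ has a finite limit $\tau$, and $(\mathtt G'+\alpha+\nu)v_\alpha=\tau(\mathtt G+\alpha)v_\alpha$. Equivalently,
$$(\alpha+\nu-\tau\alpha)v_\alpha=\tau\mathtt Gv_\alpha-\mathtt G'v_\alpha.\tag{14}$$
By the choice of $\alpha_0$ and a Neumann series, $v_\alpha$ is bounded. The right-hand side of (14) thus belongs to $C_0(\Omega)$. On the other hand, $v_\alpha\notin C_0(\Omega)$, since otherwise $\Pi\sigma_\alpha=(\mathtt G+\alpha)v_\alpha$ would violate (10). Consequently, $\tau\alpha=\alpha+\nu$, and (14) becomes (11).

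*Step 3: the shift vanishes.* As $\alpha\to\infty$, we have $\alpha u_\alpha\to c$ in the finite-dimensional space $\mathcal K$, hence uniformly. It follows that $\sigma_\alpha\to\sigma$ and $\alpha v_\alpha\to v:=\Pi\sigma\ne0$ in $L^2(\Omega)$. Multiplying (11) by $\alpha$ and taking the limit, we obtain $\mathtt G'v=\mathtt Gv$.

By symmetry, this implies $\langle\mathtt G'v_\alpha,v\rangle=\langle\mathtt Gv_\alpha,v\rangle$. Testing (11) with $v$ therefore gives $\nu\langle\mathtt Gv_\alpha,v\rangle=0$. Since $\alpha\langle\mathtt Gv_\alpha,v\rangle\to\langle\mathtt Gv,v\rangle>0$, we conclude $\nu=0$. Thus, $\mathtt G'$ and $\mathtt G$ agree on $\mathcal K$, on $\sigma\in v+\mathcal K$, and on all $v_\alpha$ with $\alpha\ge\alpha_0$.

*Step 4: the coefficients.* If $\dim\mathcal K\ge2$, we apply Lemma 4.3 with $f=c$ and any $g\in\mathcal K$ which is not a multiple of $c$.

If $\dim\mathcal K=1$, every $u_\alpha$ is a positive multiple of $c$. Then $\sigma_\alpha=\sigma$ and $v_\alpha=(\mathtt G+\alpha)^{-1}v$, so Lemma 3.1 shows that $\mathtt G'=\mathtt G$ on $\mathcal K(v)$. By (10), $v$ is not a finite sum of eigenfunctions. Hence, $\dim\mathcal K(v)=\infty$, and Lemma 4.2 applies. This proves the first assertion.

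2. In both directions, we may assume (7) and, after rescaling, $t=1$. The two problems then have the same objectives.

If (8) holds, $u_{\alpha,\beta}$ satisfies the conditions of Lemma 2.2(i) for $p'$ with the same $\xi$ and $m$. Thus, $u'_{\alpha,\beta}=u_{\alpha,\beta}$ for all weights, and the weakly efficient sets agree.

Conversely, let these sets agree. Then $u_{\alpha,\beta}$ and $u'_{\alpha,\beta}$ are feasible for both problems. They have the same scalarized objective value and coincide by uniqueness. On $\{m_{\alpha,\beta}\ne0\}$, the control is nonzero, so $\xi'=\xi$ and $m'_{\alpha,\beta}=m_{\alpha,\beta}$ there. Lemma 2.2(i) now yields (8). ∎

The assumption $y_{\mathrm d}\ne0$ is necessary, since otherwise $\Psi_{\mathrm{we}}(p)=\{0\}$. By Example 2.4, the third objective cannot be omitted. The diffusion coefficient cannot be allowed to be a matrix either.

**Example 4.5.** *Let $\Omega$ be the unit ball in dimension $d\ge2$, let $q=0$, $y_{\mathrm d}=1$, and $u_b=-u_a=1$. For $s\ge0$, consider*
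$$\kappa_s(x):=I+s\big(|x|^2I-xx^\top\big).$$
*The problem is invariant under orthogonal transformations, so all $u_{\alpha,\beta}$ are radial by uniqueness. For radial $y$, we have $\kappa_s\nabla y=\nabla y$. Hence, the objective values of radial controls do not depend on $s$, and neither does the weakly efficient set.*

### 4.3 Finitely many observations

Theorem 4.4 uses infinitely many controls. For rough desired states, two are enough. The idea of replacing many measurements by one sufficiently irregular input is known for the wave equation, see [Helin et al., 2012].

We call $y_{\mathrm d}$ *totally singular* if its wave front set $\operatorname{WF}(y_{\mathrm d})$ equals $\Omega\times(\mathbb R^d\setminus\{0\})$. For a differential operator $\mathtt Q$ with smooth coefficients, one has
$$\operatorname{WF}(\mathtt Qw)\subset\operatorname{WF}(w)\subset\operatorname{WF}(\mathtt Qw)\cup\operatorname{Char}\mathtt Q,\tag{15}$$
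where $\operatorname{Char}\mathtt Q$ is the zero set of the principal symbol, see [Hörmander, 1990, Sections 8.1 and 8.3].

In the next theorem, $\kappa$ and $\kappa'$ may be smooth fields of symmetric, positive definite matrices on $\overline\Omega$. Lemma 2.2 and its proof are not affected by this.

**Theorem 4.6.** *Let $y_{\mathrm d}$ be totally singular. Suppose that $u_i:=u_{\alpha_i,\beta_i}$ belongs to $\Psi_{\mathrm{we}}(p')$ for $i=1,2$, where $\alpha_1,\alpha_2>0$ are distinct. Let $D\subset\Omega$ be a nonempty open set on which both controls are continuous, have no zeros, and lie almost everywhere strictly between the bounds of both problems. Then there is $t>0$ with $\kappa'=t\kappa$ and $q'=tq$ on $D$. If $D$ is dense in $\Omega$, then (7) holds.*

*Proof.* Write $u_i=u'_{\alpha_i',\beta_i'}$. Fix a ball $B\subset D$, and let $\equiv$ denote equality modulo $C^\infty(B)$. On $B$, the multipliers of the bounds vanish and the functions $\xi$ from (1) are constant. Applying $\mathtt L^2$ and $\mathtt L'^2$ to the respective optimality systems, we get
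$$(\alpha_i\mathtt L^2+1)u_i\equiv\mathtt Ly_{\mathrm d},\qquad(\alpha_i'\mathtt L'^2+1)u_i\equiv\mathtt L'y_{\mathrm d}'\qquad(i=1,2).\tag{16}$$
For $w:=(\alpha_1u_1-\alpha_2u_2)/(\alpha_1-\alpha_2)$, the first relation implies
$$u_1\equiv(\alpha_2\mathtt L^2+1)w,\qquad u_2\equiv(\alpha_1\mathtt L^2+1)w,\qquad\mathtt Ly_{\mathrm d}\equiv(\alpha_1\mathtt L^2+1)(\alpha_2\mathtt L^2+1)w .$$
By (15), the wave front set of $w$ contains $B\times(\mathbb R^d\setminus\{0\})$. The second relation in (16) gives $\mathtt Qw\equiv0$ for
$$\mathtt Q:=(\alpha_1'\alpha_2-\alpha_2'\alpha_1)\mathtt L'^2\mathtt L^2+(\alpha_1'-\alpha_2')\mathtt L'^2-(\alpha_1-\alpha_2)\mathtt L^2 .$$
If $\mathtt Q$ were nonzero on $B$, its principal symbol, taken with respect to its actual order on $B$, would be nonzero somewhere. This would contradict (15). Hence, $\mathtt Q=0$ on $B$.

The terms of order eight show that $\alpha_i'=\lambda\alpha_i$ with $\lambda:=\alpha_1'/\alpha_1$. The remaining terms give $\lambda\mathtt L'^2=\mathtt L^2$ on $B$. Comparing principal symbols, we find $\lambda>0$ and $\sqrt\lambda\,\kappa'=\kappa$. Thus, $\sqrt\lambda\,\mathtt L'=\mathtt L+\rho$ with $\rho:=\sqrt\lambda\,q'-q$. The second-order symbol of $(\mathtt L+\rho)^2-\mathtt L^2$ is $2\rho\,\kappa\zeta\cdot\zeta$, so $\rho=0$ on $B$. Since $\lambda$ does not depend on $B$, the first claim holds with $t:=\lambda^{-1/2}$.

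If $D$ is dense, continuity gives $\mathtt L'=t\mathtt L$ on $\Omega$, and Lemma 2.2(iii) gives $\beta_1=\beta_1'=0$. On $D$, we obtain $c'=(\mathtt G'+\alpha_1')u_1=\lambda c$. By continuity, $c'=\lambda c$ on $\Omega$, and so $y_{\mathrm d}'=\mathtt L'c'=y_{\mathrm d}/t$. ∎

For totally singular $y_{\mathrm d}$, a dense set $D$ as required exists whenever $\beta_1=\beta_2=0$ and $\alpha_1,\alpha_2>C_p/\min\{\delta,\delta'\}$. Indeed, such controls are continuous and satisfy $(\alpha_i\mathtt L^2+1)u_i=\mathtt Ly_{\mathrm d}$ on $\Omega$, so they vanish on no ball. By Example 2.3, the number two cannot be lowered.

**Remark 4.7.** *The totally singular functions form a residual subset of $L^r(\Omega)$. To see this, take a nonzero real $\chi\in C_c^\infty(\Omega)$, a nonempty open cone $\Gamma\subset\mathbb R^d$, and $n\in\mathbb N$. The set*
$$\{y\in L^r(\Omega)\mid|\widehat{\chi y}(\zeta)|\le n/(1+|\zeta|)\text{ for all }\zeta\in\Gamma\}$$
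*is closed, convex, and symmetric. It contains no ball around zero, because the functions $y_\zeta(x):=\chi(x)\cos(\zeta\cdot x)$ are bounded in $L^r(\Omega)$ while $\widehat{\chi y_\zeta}(\zeta)\to\frac12\int\chi^2$ as $|\zeta|\to\infty$. Thus, it is nowhere dense. By the definition of the wave front set, countably many of these sets cover all functions which are not totally singular.*

Finally, we return to scalar diffusion and arbitrary nonzero desired states. We consider the bilevel program of [Dempe and Mehlitz, 2018] with several noisy observations.

Let $P$ be a set of parameters which are normalized by $\int_\Omega\kappa=1$. We assume that $P$ is sequentially compact with respect to uniform convergence of $\kappa,q$ and $L^2$-convergence of $y_{\mathrm d},u_a,u_b$. Fix $p^\dagger\in P$ and a sequence $\{u_i\}_{i\in\mathbb N}$ which is $L^2$-dense in $\Psi_{\mathrm{we}}(p^\dagger)$. Given measurements with $\|u_i^N-u_i\|\le\varepsilon_N$ for $i\le N$, where $\varepsilon_N\to0$, consider
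$$\begin{aligned}\sum\nolimits_{i=1}^N2^{-i}\|w_i-u_i^N\|^2&\to\min_{p,w_1,\dots,w_N}\\ p&\in P\\ w_1,\dots,w_N&\in\Psi_{\mathrm{we}}(p).\end{aligned}\tag{IMOC(N)}$$
The true parameter yields a feasible point of value at most $\varepsilon_N^2$. Hence, the following result covers global minimizers in particular.

**Corollary 4.8.** *Let $(p_N,w_1^N,\dots,w_N^N)$ be feasible points of (IMOC(N)) whose objective values tend to zero. Then $\kappa_N\to\kappa^\dagger$ and $q_N\to q^\dagger$ uniformly, and $y_{\mathrm d,N}\to y_{\mathrm d}^\dagger$ in $L^2(\Omega)$.*

*Proof.* We first check that $\Psi_{\mathrm{we}}$ has a closed graph over $P$, following [Dempe and Mehlitz, 2018, Lemma 3.5]. Let $p_l\to\bar p$ in $P$, and let $w_l\in\Psi_{\mathrm{we}}(p_l)$ converge to $w$ in $L^2(\Omega)$. Then $w$ is feasible for $\bar p$, and the solution operators converge in norm. Along a subsequence, the normalized scalarization weights of $w_l$ converge. Any control $v$ which is feasible for $\bar p$ is the $L^2$-limit of its pointwise projections $v_l$ onto the feasible sets of $p_l$. Comparing the scalarized values of $w_l$ and $v_l$ and taking the limit, we find $w\in\Psi_{\mathrm{we}}(\bar p)$.

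Now let $\bar p$ be an accumulation point of $\{p_N\}$. For each $i$, we have $w_i^N\to u_i$, so $u_i\in\Psi_{\mathrm{we}}(\bar p)$. As this set is closed, it contains $\Psi_{\mathrm{we}}(p^\dagger)$. Theorem 4.4 and the normalization show that $\bar p$ and $p^\dagger$ have the same coefficients and the same desired state. The compactness of $P$ gives the claim. ∎

## 5 Concluding remarks

Under Assumption 2.1, the weakly efficient set of (MOC(p)) determines the state equation and the desired state up to a scalar factor, and it determines the control bounds wherever they are binding. The identification of the coefficients and the desired state needs only a one-sided inclusion near the zero control, which is the kind of information that the bilevel fit enforces. The sparsity objective is what makes the result hold for every nonzero desired state.

Our results are qualitative: we have not derived stability estimates or convergence rates. We also do not know whether finitely many suitably chosen controls identify the data exactly for every nonzero desired state. Apart from the conditional result in Example 3.3, problems with localized control or localized tracking remain open.
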